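# A dimension-free contamination bias for the Pickands dependence function with unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Pickands dependence function $A$ of a $d$-variate extreme value copula when the continuous margins are unknown and a fraction $\varepsilon$ of the observed vectors is arbitrary. Once $\varepsilon$ exceeds $1/d$, the outliers can displace the marginal quantiles on which rank-based estimators rely. We show that $A$ nevertheless remains estimable. If two laws with continuous margins and extreme value copulas are within total variation distance $\varepsilon$, and $\varepsilon$ is below an absolute constant, then their functions $\log\log(e/A)$ differ by at most an absolute multiple of $\varepsilon$. This order is sharp. Consequently, the large-sample minimax error under Huber contamination has order $\varepsilon$ for $A$, in every dimension, and order $\varepsilon\log d$ for $\log A$. Under a Hölder condition in a covariate, a local minimum distance estimator attains both orders. Its sampling error for $A$ is at most of order $\sqrt{d\log d/N}$ with $N$ local observations. We do not provide an efficient algorithm for it.

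*Key words and phrases.* Pickands dependence function, unknown margins, Huber contamination, minimax bias, high dimension.

## 1. Introduction

The joint behaviour of componentwise maxima is commonly described by an extreme value copula. With continuous margins $F_1,\dots,F_d$, this amounts to a distribution function

$$G(y)=\exp\{-\ell(-\log F_1(y_1),\dots,-\log F_d(y_d))\},\qquad \ell(z)=\mathbb E\max_{j\le d}z_jW_j,\tag{1.1}$$

where $W_j\ge0$ and $\mathbb EW_j=1$; see Pickands (1981) and de Haan (1984). The Pickands dependence function $A$ is the restriction of $\ell$ to the unit simplex, and $1/d\le A\le1$. Classical estimators of $A$ include that of Capéraà, Fougères and Genest (1997) and the rank-based versions studied by Genest and Segers (2009) and Gudendorf and Segers (2012).

Escobar-Bach, Goegebeur and Guillou (2018) proposed a robust estimator for $d=2$ in the presence of a covariate. Their starting point, valid in any dimension, is that

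$$Z_t=\min_{j:\,t_j>0}\frac{-\log F_j(Y_j)}{t_j}\tag{1.2}$$

is exponential with rate $A(t)$. They fit this rate locally by the minimum density power divergence (MDPD) criterion of Basu et al. (1998). Unknown margins are replaced by kernel estimates computed from all the data, outliers included. The limit theory is for clean data, and the effect of outliers is assessed by simulation.

That construction protects the fit of the rate, but it does not protect the transformation that produces $Z_t$. In two dimensions the difference is minor. In dimension $d$, with $t_j=1/d$ and weak dependence, the typical values of $Z_t$ correspond to marginal quantiles of order $1-1/d$. A contaminating fraction $\varepsilon\gg1/d$ can overwrite all of these. We therefore ask: *is this a weakness of the construction, or do unknown margins make robust estimation of $A$ impossible in high dimension?*

It is a weakness of the construction. Our main result, Theorem 3.1, concerns any two laws of the form (1.1), with arbitrary continuous margins. If their total variation distance is at most $\varepsilon\le\varepsilon_0$, then

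$$\sup_t\Big|\log\log\frac e{A(t)}-\log\log\frac e{A'(t)}\Big|\le C\varepsilon,\tag{1.3}$$

with absolute constants $\varepsilon_0$ and $C$. Total variation can be replaced by a weaker distance, based on weighted counts of exceedances, that can be estimated from data. This gives the following picture.

- The large-sample minimax error for $A$ has order $\varepsilon$, whatever $d$ is.
- For $\log A$, and hence for the logarithm of the extremal coefficient, it has order $\varepsilon\log d$. The factor $\log d$ is absent when the margins are known.
- At independence, where $A\equiv1$, contamination can drive the rank-based MDPD functional below $1/(d\varepsilon)$. It can drive the minimum Kolmogorov distance functional below $d^{-c\varepsilon}$. Section 4 gives the exact conditions.

Earlier robust procedures in this area include the censored bivariate estimator of Goegebeur, Guillou and Qin (2019) and the parametric copula estimators of Alquier et al. (2023). Engelke and Ivanovs (2017) treat a different kind of robustness, against misspecification of the spectral distribution. Bücher et al. (2026) study empirical tail dependence functions in high dimension for clean data. The closest comparison inequalities are those of Padoan and Rizzelli (2022) and Hashorva (2025), who relate distances between max-stable laws with Fréchet margins to distances between their dependence structures. Our difficulty is that each margin may be changed by its own unknown monotone map. We know of no earlier bound in that setting that is uniform in $d$.

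The passage from a modulus of continuity such as (1.3) to estimation is classical; see Yatracos (1985), Donoho and Liu (1988), Chen, Gao and Ren (2018) and Zhu, Jiao and Steinhardt (2022). The contribution here is the modulus itself.

Section 2 introduces the distances and disposes of known margins. Section 3 contains the stability theorem, the estimator and the lower bounds. Section 4 examines two simpler procedures. Proofs are collected in the Appendix. Throughout, $d\ge2$, and $c,C$ are positive absolute constants whose values may change.

## 2. Case of known margins

Let $\mathcal M_d$ be the set of laws (1.1) with continuous margins. For $G,G'\in\mathcal M_d$ we write $A,A'$ for the Pickands functions and $\ell,\ell'$ for their homogeneous extensions. The point $t^{[q]}$ of the simplex has its first $q$ coordinates equal to $1/q$.

Let $\rho_{TV}$ be the total variation distance, and let $\rho_K$ be the uniform distance between distribution functions. We define the *counting distance* $\rho_C(P,P')$ as the supremum of $|P(B)-P'(B)|$ over the sets

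$$B=\Big\{y:\sum_{j=1}^d b_j\mathbf 1\{y_j>c_j\}\le s\Big\},\qquad b\in[0,1]^d,\ (c_j)\in\mathbb R^d,\ s\in\mathbb R.\tag{2.1}$$

Then

$$\rho_K\le\rho_C\le\min(\rho_{TV},3^d\rho_K).\tag{2.2}$$

The bound $3^d\rho_K$ follows by applying inclusion–exclusion to the law of $\{j:Y_j>c_j\}$.

When the margins are known, the weakest of these distances already controls the relative error.

**Lemma 2.1.** *If $G,G'\in\mathcal M_d$ have the same margins and $\rho_K(G,G')\le1/(2e)$, then*
$$\|\log A-\log A'\|_\infty\le2e\,\rho_K(G,G').$$

Thus, with known margins, contamination at a small level $\varepsilon$ leaves $A$ determined up to a relative error $O(\varepsilon)$.

## 3. Case of unknown margins

### 3.1. Stability of the Pickands dependence function

The two laws may now have different margins. No smoothness is assumed, either for the margins or for the copulas.

**Theorem 3.1.** *There are absolute constants $\varepsilon_0,C>0$ such that, for all $d\ge2$ and $G,G'\in\mathcal M_d$:*

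(a) $\|\log A-\log A'\|_\infty\le C\rho_K(G,G')\log d$;

(b) *if $\rho_C(G,G')\le\varepsilon_0$, then* $\|\log\log(e/A)-\log\log(e/A')\|_\infty\le C\rho_C(G,G')$;

(c) $\|A-A'\|_\infty\le C\rho_C(G,G')$.

The proof descends from central quantiles to extreme ones. Taking the componentwise maximum of two independent observations doubles every $-\log F_j$ and preserves the copula. Using this relation, distribution functions control each doubling up to an error $O(\varepsilon)$. About $\log d$ doublings are needed, which gives (a).

For (b), we use weighted counts of exceedances. When such a count is concentrated, it controls a doubling far more accurately. Concentration fails only if large clusters of exceedances are frequent. An entropy argument bounds the total cost of these failures, over all levels, by a multiple of $\log(e/A(t))$.

The logistic model shows that the three bounds cannot be improved in order. For $0<\beta\le1$, let

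$$G_\beta(y)=\exp\Big\{-\Big(\sum_{j=1}^d y_j^{-1}\Big)^\beta\Big\},\qquad y\in(0,\infty)^d.$$

Its margins are $\exp(-y^{-\beta})$, and its Pickands function satisfies $A_\beta(t^{[q]})=q^{\beta-1}$.

**Proposition 3.1.** *For every $d\ge2$,*
$$\rho_{TV}(G_\beta,G_{\beta'})\le C|\beta-\beta'|\quad\text{for }\beta,\beta'\in[1/2,3/4],$$
$$\rho_K(G_\beta,G_1)\le1-\beta\quad\text{for }\beta\in[1/2,1].$$

Take $\beta=1/2$ and $\beta'=1/2+c\varepsilon$. The two laws are within $\varepsilon$ in total variation, while $\log A$ changes by $c\varepsilon\log q$ at $t^{[q]}$. This attains the order of (a) at $q=d$, of (c) at $q=2$, and of (b) at every $2\le q\le d$.

The pair $G_1,G_{1-\varepsilon}$ has Pickands values $1$ and $d^{-\varepsilon}$ at $t^{[d]}$. Hence (b) and (c) are false with $\rho_K$ in place of $\rho_C$.

### 3.2. Construction of the estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^d$. Given $X=x$, the law of $Y$ follows the contamination model of Huber (1964):

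$$P_x=(1-\varepsilon_x)G_x+\varepsilon_xQ_x,\qquad G_x\in\mathcal M_d,\quad 0\le\varepsilon_x\le\varepsilon,\tag{3.1}$$

with $Q_x$ arbitrary. The target is the Pickands function $A_0$ of $G_{x_0}$ at a fixed position $x_0$.

Choose $h\in(0,1]$. Let $N$ be the number of indices with $\|X_i-x_0\|\le h$, and let $\widehat P$ be the empirical law of the corresponding $Y_i$. Select $\widehat G\in\mathcal M_d$ such that

$$\rho_C(\widehat P,\widehat G)\le\inf_{G\in\mathcal M_d}\rho_C(\widehat P,G)+1/N.\tag{3.2}$$

Our estimator $\widehat A$ is the Pickands function of $\widehat G$, with $\widehat A\equiv1$ if $N=0$. It is always a valid Pickands function, and it does not use the value of $\varepsilon$. The margins and the copula are fitted together.

A measurable choice exists. Indeed, $\mathcal M_d$ is separable for $\rho_K$, hence for $\rho_C$ by (2.2), and one may take the first member of a fixed dense sequence that satisfies (3.2).

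### 3.3. Properties of the estimator

We use two local conditions.

**Assumption $(\mathcal H)$.** There are $M\ge0$ and $\eta>0$ such that $\rho_C(G_x,G_{x_0})\le M\|x-x_0\|^\eta$ whenever $\|x-x_0\|\le1$.

**Assumption $(\mathcal D)$.** There is $f_0>0$ such that $\mathbb P(\|X-x_0\|\le r)\ge f_0r^p$ for $0<r\le1$.

By (2.2), Hölder conditions on the conditional margins and on the conditional Pickands function, as in Escobar-Bach, Goegebeur and Guillou (2018), imply $(\mathcal H)$. The resulting $M$ may depend on $d$.

**Theorem 3.2.** *Assume (3.1) and $(\mathcal H)$. For $s>0$ and $N\ge1$, put*
$$r=\varepsilon+Mh^\eta+\sqrt{(d\log d+s)/N}.$$
*Conditionally on $N$, with probability at least $1-e^{-s}$,*
$$\|\widehat A-A_0\|_\infty\le Cr,\qquad\|\log\widehat A-\log A_0\|_\infty\le Cr\log d.$$
*On the same event, if $r\le c$, then $\|\log\log(e/\widehat A)-\log\log(e/A_0)\|_\infty\le Cr$.*

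*If $(\mathcal D)$ also holds, then*
$$\mathbb E\|\widehat A-A_0\|_\infty+\frac{\mathbb E\|\log\widehat A-\log A_0\|_\infty}{\log d}\le C\Big(\varepsilon+Mh^\eta+\sqrt{\frac{d\log d}{f_0nh^p}}\Big).$$

The contamination terms are unavoidable at every sample size.

**Theorem 3.3.** *Let $0<\varepsilon\le1/2$, and fix the law of $X$. For every $n$ and every positive estimator $\widetilde A$,*
$$\sup\mathbb E\|\widetilde A-A_0\|_\infty\ge c\varepsilon,\qquad\sup\mathbb E\big|\log\widetilde A(t^{[d]})-\log A_0(t^{[d]})\big|\ge c\varepsilon\log d.$$
*The suprema are over the models (3.1) in which $\varepsilon_x=\varepsilon$ and $G_x,Q_x$ do not depend on $x$.*

Let $h\to0$ and $nh^p\to\infty$, with the other parameters fixed. The two theorems then show that the limiting minimax risks under $(\mathcal H)$ and $(\mathcal D)$ have orders $\varepsilon$ and $\varepsilon\log d$. The constants depend on neither $d$ nor $\varepsilon\le1/2$.

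## 4. Comparison with two simpler procedures

We compare at the population level and without a covariate, so that only the effect of contamination remains. Write $P=(1-\varepsilon)G+\varepsilon Q$.

The rank-based MDPD functional computes (1.2) with the margins of $P$. For a tuning parameter $\alpha>0$, it then solves

$$\mathbb E_P\big[(1-aZ_t)e^{-\alpha aZ_t}\big]=\frac\alpha{(1+\alpha)^2}\tag{4.1}$$

in $a>0$. This is the $d$-variate population form of the estimating equation of Escobar-Bach, Goegebeur and Guillou (2018). The next example places the outliers on the diagonal, as one of their simulation designs does.

**Proposition 4.1.** *Let $G$ be uniform on $[0,1]^d$, so that $A\equiv1$. Let $Q$ be the law of $(V,\dots,V)$, with $V$ uniform on $[1,2]$. If $0<\varepsilon\le\alpha/(1+\alpha)^2$, then every root of (4.1) at $t=t^{[d]}$ satisfies $a<1/(d\varepsilon)$.*

Fitting the margins and the copula together by Kolmogorov distance does better, by Theorem 3.1(a). It still fails when $\varepsilon\log d$ is large.

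**Proposition 4.2.** *For $0<\varepsilon\le1/2$, there are $G\in\mathcal M_d$ with $A\equiv1$ and a law $Q$ with the following property. Every $\widetilde G\in\mathcal M_d$ such that*
$$\rho_K(P,\widetilde G)\le2\inf_{G'\in\mathcal M_d}\rho_K(P,G')$$
*has Pickands function satisfying $\widetilde A(t^{[d]})\le d^{-c\varepsilon}$.*

We have not optimized the constants, and we make no claim that the sampling and smoothing terms of Theorem 3.2 are optimal. We also leave open whether a bias of order $\varepsilon$ can be achieved in polynomial time.

## APPENDIX: PROOFS OF THE RESULTS

### A.1. Proof of Lemma 2.1

Suppose that $A(t)\le A'(t)$, and drop the coordinates with $t_j=0$. Choose $y_j$ with $-\log F_j(y_j)=t_j/A(t)$. Then
$$e^{-1}-e^{-A'(t)/A(t)}\le\rho_K(G,G').$$
Both exponentials are at least $1/(2e)$, so $A'(t)/A(t)-1\le2e\rho_K(G,G')$. The claim follows. ∎

### A.2. Notation and elementary facts

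For $S\subset\{1,\dots,d\}$, let $z_S$ be the vector $z$ with its coordinates outside $S$ set to zero, and write $b(S)=\sum_{j\in S}b_j$. The function $\ell$ is monotone, homogeneous and subadditive, and $\max_jz_j\le\ell(z)\le\sum_jz_j$.

If $z\le z'$ on $S$ and $z'\le z$ outside $S$, then

$$\ell(z')-\ell(z)\le\ell(z'_S)-\ell(z_S).\tag{A.1}$$

Indeed, the same inequality holds for the maxima inside the expectation in (1.1).

Fix $\tau\in(0,\infty)^d$ with $\ell(\tau)=1$, and write $|\tau|=\sum_j\tau_j\ge1$. Let $J$ be the smallest index maximizing $\tau_jW_j$, and put $\pi_j=\mathbb E[\tau_jW_j\mathbf 1\{J=j\}]$. Then $\pi$ is a probability vector, and

$$\pi_j\le\tau_j,\qquad\pi(S)\le\ell(\tau_S),\qquad\ell(z)\ge\sum_j\pi_jz_j/\tau_j.\tag{A.2}$$

Let $\Pi$ be a Poisson process on $(0,\infty)\times[0,\infty)^d$ with intensity $\mu=dr\otimes\mathbb P_W$. Define

$$B_z(r,w)=\{j:z_jw_j>r\},\qquad U_z=\bigcup_{(r,w)\in\Pi}B_z(r,w).$$

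Let $\nu_z$ be the image of $\mu$ under $B_z$, restricted to nonempty sets. We have
$$\nu_z(B\cap S\ne\emptyset)=\ell(z_S),\qquad\mathbb P(U_z\cap S=\emptyset)=e^{-\ell(z_S)}.$$
These avoidance probabilities determine the law of $U_z$, which gives two facts.

- If $Y\sim G$ and $z_j=-\log F_j(c_j)<\infty$, then $\{j:Y_j>c_j\}$ has the law of $U_z$.
- The set $U_{2z}$ has the law of the union of two independent copies of $U_z$.

Finally, for $b\in[0,1]^d$, put

$$V(b)=\int\min\{1,b(B)\}^2\,\nu_\tau(dB),\qquad\omega_j(b)=\mathbb E\big[\tau_jW_j\,\mathbf 1\{b(B_\tau(\tau_jW_j/3,W))\le1\}\big].$$

### A.3. Two auxiliary lemmas

The first lemma chooses the weights of the exceedance counts, one vector for each dyadic level. Its objective function is of the kind used in matrix scaling; see Idel (2016).

**Lemma A.1.** *There are $b^{(i)}\in[0,1]^d$ and $\kappa_i\ge8$, for $i=0,1,\dots$, such that*

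$$V(b^{(i)})\le\frac{2^{-i}}{300},\qquad\sum_j\big(\pi_j-\kappa_ib_j^{(i)}\omega_j(b^{(i)})\big)_+\le2\kappa_iV(b^{(i)}),$$

*and*

$$\sum_{i\ge0}2^{-i}\kappa_i\le C\log(e|\tau|).$$

*Proof.* Put $H(b)=\int(1-e^{-b(B)})\,\nu_\tau(dB)$, so that $0\le H(b)\le\sum_jb_j\tau_j$. For $\kappa\ge1$, define

$$\Phi(\kappa)=\min_b\Big\{\kappa H(b)-\sum_{j:\,\pi_j>0}\pi_j\log b_j\Big\}.$$

The minimum is over $b\in[0,1]^d$ with $b_j=0$ whenever $\pi_j=0$. It is attained, and a minimizer has $b_j>0$ whenever $\pi_j>0$.

The function $\Phi$ is concave. Wherever it is differentiable, $\Phi'(\kappa)=H(b)$ for every minimizer $b$. The choice $b_j=\pi_j/(\kappa\tau_j)$, together with Jensen's inequality, gives

$$0\le\Phi(\kappa)\le1+\log\kappa+\log|\tau|.\tag{A.3}$$

Let $\kappa\ge8$ be a point of differentiability, let $b$ be a minimizer, and set $T=\{j:b_j=1\}$. By (A.2),
$$\pi(T)\le\nu_\tau(B\cap T\ne\emptyset)\le V(b).$$
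For $j\notin T$, the first-order condition reads

$$\pi_j=\kappa b_j\int_{B\ni j}e^{-b(B)}\nu_\tau(dB)=\kappa b_j\,\mathbb E\int_0^{\tau_jW_j}e^{-b(B_\tau(r,W))}\,dr.\tag{A.4}$$

This also holds trivially when $\pi_j=0$. Summing over $j\notin T$ yields
$$\kappa\int b(B)e^{-b(B)}\,\nu_\tau(dB)\ge1-V(b).$$
Since $1-e^{-s}-se^{-s}\ge\min(1,s)^2/4$ for $s\ge0$, we obtain $H(b)\ge V(b)/4+(1-V(b))/\kappa$. As $\kappa\ge8$, this implies

$$V(b)\le g(\kappa):=8\{\Phi'(\kappa)-1/\kappa\}.$$

In particular $g\ge0$ almost everywhere on $[8,\infty)$, and (A.3) gives
$$\int_8^\infty g\le8\{1+\log(8|\tau|)\}.$$

Let $\Delta_i$ be the Lebesgue measure of $\{\kappa\ge8:g(\kappa)>2^{-i}/300\}$. Then $\sum_i2^{-i}\Delta_i\le600\int_8^\infty g$. Choose a point of differentiability $\kappa_i\in[8,9+\Delta_i]$ with $g(\kappa_i)\le2^{-i}/300$, and let $b^{(i)}$ be a corresponding minimizer. This proves the first and third assertions.

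For the second, split the last integral in (A.4) according to whether $b(B_\tau(r/3,W))\le1$. If this holds for some $r<\tau_jW_j$, then the indicator in $\omega_j(b)$ equals one, because $B_\tau(r,W)$ decreases in $r$. This part therefore contributes at most $\kappa b_j\omega_j(b)$.

The other parts, summed over $j$, contribute at most

$$\kappa\,\mathbb E\int_0^\infty b(B_\tau(r,W))e^{-b(B_\tau(r,W))}\mathbf 1\{b(B_\tau(r/3,W))>1\}\,dr\le\frac{3\kappa}e\,\nu_\tau(b(B)>1)\le\frac{3\kappa}eV(b).$$

Adding $\pi(T)\le V(b)\le\kappa V(b)/8$ completes the proof. ∎

The second lemma shows that a concentrated count detects small changes of the thresholds.

**Lemma A.2.** *Let $\lambda\ge1$ and $0<\varepsilon\le1/300$, and let $b\in[0,1]^d$ satisfy $V(b)\le1/(300\lambda)$. Suppose that $u,v$ vanish outside a set $S$ and that*
$$\lambda\tau_j\le v_j\le u_j\le\min(3\lambda\tau_j,2),\qquad j\in S.$$
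*If the distribution functions of $b(U_u)$ and $b(U_v)$ differ by at most $3\varepsilon$, then*
$$\sum_{j\in S}b_j\omega_j(b)\log(u_j/v_j)\le90\varepsilon/\lambda.$$

*Proof.* We construct $U_v\subset U_u$ from the same process $\Pi$. Since $B_u(r,w)\subset B_\tau(r/(3\lambda),w)$,

$$\int\min\{1,b(B)\}^2\,\nu_u(dB)\le3\lambda V(b)\le0.01.\tag{A.5}$$

Let $U^\circ$ be the union of those sets $B_u(r,w)$, $(r,w)\in\Pi$, whose $b$-weight is at most one. Put $m=\mathbb Eb(U^\circ)$.

The variable $b(U^\circ)$ is a function of independent indicators, each recording whether a given set $B$ occurs. That indicator has success probability at most $\nu_u(\{B\})$, and changing it changes $b(U^\circ)$ by at most $b(B)$. The Efron–Stein inequality gives
$$\operatorname{Var}b(U^\circ)\le\int_{b(B)\le1}b(B)^2\,\nu_u(dB).$$
Also, $\mathbb P(U^\circ\ne U_u)\le\nu_u(b(B)>1)$. Chebyshev's inequality, (A.5) and the hypothesis on the distribution functions now imply

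$$\mathbb P(|b(U_u)-m|>1)\le0.01,\qquad\mathbb P(b(U_v)<m-1)\le0.02.\tag{A.6}$$

Let $\chi$ be the projection onto $[m-1,m+2]$, and let
$$\Omega=\{b(U_v)\ge m-1,\ b(U_u)\le m+2\}.$$
The difference $\chi(b(U_u))-\chi(b(U_v))$ is nonnegative, and on $\Omega$ it equals $b(U_u\setminus U_v)$. Its expectation is the integral, over an interval of length three, of the difference of the two distribution functions. Hence

$$\sum_{j\in S}b_j\,\mathbb P(\Omega,\ j\in U_u\setminus U_v)\le9\varepsilon.\tag{A.7}$$

For $j\in S$, define a set of points and an event by

$$\Gamma_j=\{(r,w):v_jw_j\le r<u_jw_j,\ b(B_u(r,w))\le1\},$$
$$\Omega_j=\{j\notin U_u,\ b(U_v)\ge m-1,\ b(U_u)\le m+1\}.$$

By (A.6), $\mathbb P(\Omega_j)\ge e^{-2}-0.03>1/10$.

Suppose that $\Pi$ has a point in $\Gamma_j$ whose removal leaves a configuration in $\Omega_j$. Such a point is unique, since it is the only one whose set $B_u$ contains $j$. Moreover, the event in (A.7) then occurs. The Mecke equation [Last and Penrose (2017), Theorem 4.1] therefore gives
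$$\mathbb P(\Omega,\ j\in U_u\setminus U_v)\ge\mu(\Gamma_j)\mathbb P(\Omega_j)\ge\mu(\Gamma_j)/10.$$

For $r\ge v_jw_j\ge\lambda\tau_jw_j$, we have $B_u(r,w)\subset B_\tau(\tau_jw_j/3,w)$. Consequently,
$$\mu(\Gamma_j)\ge\frac{u_j-v_j}{\tau_j}\,\omega_j(b)\ge\lambda\,\omega_j(b)\log(u_j/v_j).$$
Substitution in (A.7) proves the lemma. ∎

### A.4. Proof of Theorem 3.1

Put $C_0=2e^8$ and $\varepsilon_0=1/(20C_0)$. Suppose that $\rho_K(G,G')\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, and set $\gamma=5C_0\varepsilon\le1/4$.

Fix a point of the simplex, and denote the values of the two Pickands functions there by $A$ and $A'$. By symmetry, assume that $A'\le A$. Zero coordinates may be discarded, since passing to a subvector increases neither $\rho_K$ nor $\rho_C$.

Rescale the point to a vector $t$ with $\ell'(t)=1$, and put
$$\theta=\ell(t)=A/A'\ge1,\qquad\tau=t/\theta.$$
Then $\ell(\tau)=1$, $|\tau|=1/A$ and $0<\tau_j\le t_j\le1$. Let $\pi$ be the vector associated with $\ell$ and $\tau$ in (A.2).

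**Step 1: matching the quantiles.** Let $L_j\ge0$ be the integer with $1/2<2^{L_j}t_j\le1$. For $0\le k\le L_j$, choose $c_{j,k}\in\mathbb R$ and define $a_{j,k}$ by

$$-\log F'_j(c_{j,k})=2^kt_j,\qquad-\log F_j(c_{j,k})=2^ka_{j,k}.$$

The first choice is possible by continuity. The number $a_{j,k}$ is finite because $F_j(c_{j,k})\ge e^{-1}-\varepsilon>0$. Write $a_{k,S}$ for the vector with coordinates $a_{j,k}\mathbf 1\{j\in S\}$.

If $S\subset\{j:L_j\ge k\}$, then $\exp\{-2^k\ell(a_{k,S})\}$ and $\exp\{-2^k\ell'(t_S)\}$ differ by at most $\varepsilon$. By the mean value theorem,

$$2^k\ell'(t_S)\le8\quad\Longrightarrow\quad|\ell(a_{k,S})-\ell'(t_S)|\le C_0\varepsilon2^{-k}.\tag{A.8}$$

Taking $S=\{j\}$ gives

$$2^ka_{j,k}\le2,\qquad a_{j,L_j}\ge(1-2C_0\varepsilon)t_j\ge e^{-\gamma}t_j.\tag{A.9}$$

**Step 2: exceptional coordinates.** Define
$$E_k^+=\{j:L_j>k,\ a_{j,k}\ge e^\gamma a_{j,k+1}\},\qquad E_k^-=\{j:L_j>k,\ a_{j,k+1}\ge e^\gamma a_{j,k}\}.$$
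We claim that

$$\ell'(t_{E_k^\pm})\le2^{-k}.\tag{A.10}$$

Suppose this fails for one of the two sets, and add its elements one at a time. Each increases $2^k\ell'$ by at most $2^kt_j\le1/2$. We thus find a subset $S$ with $1/2\le2^k\ell'(t_S)\le1$.

By (A.8), both $\ell(a_{k,S})$ and $\ell(a_{k+1,S})$ lie between $(1-2C_0\varepsilon)\ell'(t_S)$ and $(1+2C_0\varepsilon)\ell'(t_S)$. Their ratio, in either order, is then smaller than $e^\gamma$. This contradicts the monotonicity and homogeneity of $\ell$, and proves (A.10).

Let $m_j$ be the least $m\ge0$ such that $j\notin E_k^+\cup E_k^-$ for all $k\ge m$. Then $m_j\le L_j$. For $T_k=\{j:m_j>k\}$, subadditivity and (A.10) give $\ell'(t_{T_k})\le4\cdot2^{-k}$.

Let $\bar a^{(k)}$ have coordinates $a_{j,\min(k,m_j)}$. The set $S$ of coordinates that increase from $\bar a^{(k)}$ to $\bar a^{(k+1)}$ is contained in $T_k$. By (A.1), and by (A.8) at levels $k$ and $k+1$,
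$$\ell(\bar a^{(k+1)})-\ell(\bar a^{(k)})\le\ell(a_{k+1,S})-\ell(a_{k,S})\le2C_0\varepsilon2^{-k}.$$
Also, $\ell(\bar a^{(0)})\le1+C_0\varepsilon$ by (A.8). Summing over $k$, we find that $a^*=(a_{j,m_j})_j$ satisfies

$$\ell(a^*)\le1+5C_0\varepsilon\le e^\gamma.\tag{A.11}$$

**Step 3: reduction to small increments.** For $m_j\le k<L_j$, the numbers $a_{j,k}$ and $a_{j,k+1}$ are positive, and
$$\delta_{j,k}:=\log(a_{j,k+1}/a_{j,k})\in(-\gamma,\gamma).$$
Put $R_j=\sum_{k=m_j}^{L_j-1}(\delta_{j,k})_+$. By (A.9) and telescoping,

$$a_{j,k}\ge t_je^{-\gamma-R_j},\qquad m_j\le k\le L_j.\tag{A.12}$$

By (A.2) and Jensen's inequality,
$$\ell(a^*)\ge\theta\sum_j\pi_j\frac{a_j^*}{t_j}\ge\theta\exp\Big(-\gamma-\sum_j\pi_jR_j\Big).$$
Together with (A.11), this gives

$$\log(A/A')\le2\gamma+\sum_j\pi_jR_j.\tag{A.13}$$

Now $R_j\le\gamma L_j\le\gamma\log_2(1/t_j)$ and $\pi_j\le t_j$. Therefore
$$\sum_j\pi_jR_j\le\gamma\sum_j\pi_j\log_2(1/\pi_j)\le\gamma\log_2d.$$
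This proves (a) when $\rho_K\le\varepsilon_0$. Otherwise (a) follows from $1/d\le A,A'\le1$, after enlarging $C$.

**Step 4: sorting the increments.** Assume from now on that $\rho_C(G,G')\le\varepsilon$. Call $(j,k)$ *active* if $m_j\le k<L_j$ and $\delta_{j,k}>0$. Its *height* is the integer $i$ such that
$$2^i\tau_j\le2^{k+1}a_{j,k}<2^{i+1}\tau_j.$$

On the range $m_j\le k\le L_j$, the sequence $2^{k+1}a_{j,k}$ grows at each step by a factor of at least $2e^{-\gamma}>\sqrt2$. Each coordinate thus has at most two active pairs of a given height.

By (A.12) and $\tau_j\le t_j$, a negative height forces $(k+1)\log2<\gamma+R_j$. There are at most $2(\gamma+R_j)$ such values of $k$. Their total contribution to $R_j$ is at most $2\gamma(\gamma+R_j)\le(\gamma+R_j)/2$.

Let $R_j^+$ be the sum of $\delta_{j,k}$ over the active pairs $(j,k)$ of nonnegative height. We have shown that

$$R_j\le\gamma+2R_j^+.\tag{A.14}$$

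**Step 5: the increments of one height.** Fix $i\ge0$ and put $\lambda=2^i$. Consider a family of active pairs $(j,k_j)$, $j\in S$, all of height $i$, with one pair for each $j\in S$. On $S$, set
$$v_j=2^{k_j+1}a_{j,k_j},\qquad u_j=2^{k_j+1}a_{j,k_j+1},\qquad z_j=2^{k_j}t_j,$$
and let these vectors vanish elsewhere. Then $\log(u_j/v_j)=\delta_{j,k_j}$. By the definition of height, the bound $2e^\gamma<3$ and (A.9), the vectors $u,v$ satisfy the inequalities required in Lemma A.2.

We next check the hypothesis on distribution functions. Let $U'$ denote the random sets associated with $\ell'$. For every $b\in[0,1]^d$, the definition of $\rho_C$ gives two comparisons.

- With the thresholds $c_{j,k_j+1}$, the laws of $b(U_u)$ and $b(U'_{2z})$ are within Kolmogorov distance $\varepsilon$.
- With the thresholds $c_{j,k_j}$, the same is true of $b(U_{v/2})$ and $b(U'_z)$.

For a fixed set $B$, we have $b(U\cup B)=b(B)+b_{B^c}(U)$, and $b_{B^c}$ is again an admissible weight vector. In the union of two independent copies of $U_{v/2}$, we may therefore replace the copies by copies of $U'_z$ one at a time, conditioning on the other. Each replacement costs at most $\varepsilon$.

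Hence $b(U_v)$ and $b(U'_{2z})$ are within $2\varepsilon$. It follows that $b(U_u)$ and $b(U_v)$ are within $3\varepsilon$.

Apply Lemma A.2 with the weights $b=b^{(i)}$ of Lemma A.1. Since $0<\delta_{j,k_j}<\gamma$,

$$\sum_{j\in S}\pi_j\delta_{j,k_j}\le\kappa_i\sum_{j\in S}b_j\omega_j(b)\delta_{j,k_j}+2\gamma\kappa_iV(b)\le(90\varepsilon+\gamma)2^{-i}\kappa_i.$$

**Step 6: summation.** Two such families cover all active pairs of height $i$. By Lemma A.1,
$$\sum_j\pi_jR_j^+\le2(90\varepsilon+\gamma)\sum_{i\ge0}2^{-i}\kappa_i\le C\varepsilon\log(e|\tau|)=C\varepsilon\log(e/A).$$
With (A.13) and (A.14), this gives $\log(A/A')\le C\varepsilon\log(e/A)$. Equivalently,
$$\log(e/A)\le\log(e/A')\le(1+C\varepsilon)\log(e/A).$$
Taking logarithms proves (b).

The inverse of $A\mapsto\log\log(e/A)$ is $w\mapsto\exp(1-e^w)$, which is $1$-Lipschitz on $[0,\infty)$. So (b) implies (c) when $\rho_C\le\varepsilon_0$. Otherwise (c) is trivial with $C\ge1/\varepsilon_0$. ∎

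### A.5. Proof of Proposition 3.1

We use the positive stable mixture representation of the logistic model; see Tawn (1990). Let $\xi$ have independent unit Fréchet coordinates. Let $S_\beta$ be independent of $\xi$, with $\mathbb Ee^{-sS_\beta}=e^{-s^\beta}$. Then $S_\beta\xi\sim G_\beta$. Hence $\rho_{TV}(G_\beta,G_{\beta'})$ is at most the total variation distance between $-\log S_\beta$ and $-\log S_{\beta'}$.

The characteristic function of $-\log S_\beta$ is
$$\varphi_\beta(s)=\frac{\Gamma(1+\mathrm is/\beta)}{\Gamma(1+\mathrm is)}.$$
Since $|\Gamma(1+\mathrm is)|^2=\pi s/\sinh(\pi s)$, it decays exponentially in $|s|$, uniformly for $\beta\in[1/2,3/4]$. The digamma and trigamma functions grow at most polynomially on the line $\operatorname{Re}z=1$. Thus $\partial_\beta\varphi_\beta$ and $\partial_s\partial_\beta\varphi_\beta$ are bounded in $L^2(\mathbb R)$, uniformly over that range.

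Let $f_\beta$ be the density of $-\log S_\beta$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|f_\beta-f_{\beta'}\|_1\le C\big(\|\varphi_\beta-\varphi_{\beta'}\|_2+\|\partial_s\varphi_\beta-\partial_s\varphi_{\beta'}\|_2\big)\le C|\beta-\beta'|.$$

For the second assertion, note that for $\beta\ge1/2$ and $s>0$,
$$|\partial_\beta e^{-s^\beta}|\le2\sup_{x>0}|x\log x|e^{-x}\le1.$$
Integrating in $\beta$ proves the claim. ∎

### A.6. Proof of Theorem 3.2

We first bound the VC dimension of the class (2.1). On $q$ points, the thresholds generate at most $(q+1)^d$ arrays of indicators. For each array, half-spaces in $\mathbb R^d$ select at most $(q+1)^{d+1}$ subsets. Shattering therefore requires $2^q\le(q+1)^{2d+1}$, so the VC dimension is at most $Cd\log d$.

The thresholds can be restricted to rational values by right-continuity, and there are finitely many Boolean functions of the $d$ indicators. The supremum defining $\rho_C$ is thus effectively over a countable class.

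Given $N$, the selected observations are independent with common law $\bar P=\mathbb E[P_X\mid\|X-x_0\|\le h]$. By (3.1) and $(\mathcal H)$,
$$\rho_C(\bar P,G_{x_0})\le\varepsilon+Mh^\eta.$$

For a class of VC dimension $v\ge1$, the expected uniform deviation of an empirical measure of size $N$ is at most $C\sqrt{v/N}$ [van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1]. By the bounded differences inequality, with conditional probability at least $1-e^{-s}$,
$$\rho_C(\widehat P,\bar P)\le C\sqrt{(d\log d+s)/N}.$$

By (3.2),
$$\rho_C(\widehat G,G_{x_0})\le2\rho_C(\widehat P,G_{x_0})+1/N\le Cr.$$
Theorem 3.1 and (2.2) give the three probability bounds.

For the expectations, apply Theorem 3.1(a) and (c) with the expected deviation bound. When $N=0$, the two errors are at most $1$ and $\log d$. It remains to note that $N$ is binomial, so $(\mathcal D)$ gives $\mathbb E(N+1)^{-1}\le(f_0nh^p)^{-1}$, and to apply Jensen's inequality. ∎

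### A.7. Proof of Theorem 3.3

Take $G=G_{1/2}$ and $G'=G_{1/2+c\varepsilon}$, with $c\le1/2$ small enough that Proposition 3.1 gives $\rho_{TV}(G,G')\le\varepsilon$.

Let $G\vee G'$ be the smallest measure dominating both laws. The measure $(1-\varepsilon)(G\vee G')$ has mass at most $(1-\varepsilon)(1+\varepsilon)\le1$. Complete it to a probability measure $P$. Then
$$P=(1-\varepsilon)G+\varepsilon Q=(1-\varepsilon)G'+\varepsilon Q'$$
for some laws $Q,Q'$, so the two models generate identically distributed data.

Their Pickands functions differ by $2^{-1/2}(2^{c\varepsilon}-1)$ at $t^{[2]}$. Their logarithms differ by $c\varepsilon\log d$ at $t^{[d]}$. By the triangle inequality, any estimator has expected error at least half of each difference under one of the two models. ∎

### A.8. Proof of Proposition 4.1

On $[0,1]$, each margin of $P$ equals $(1-\varepsilon)y$. A clean observation therefore has, almost surely,
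$$Z_{t^{[d]}}\ge-d\log(1-\varepsilon)>d\varepsilon.$$
If $a\ge1/(d\varepsilon)$, the clean observations make a strictly negative contribution to the left-hand side of (4.1). The contaminating observations contribute at most $\varepsilon\le\alpha/(1+\alpha)^2$. Hence $a$ is not a root. ∎

### A.9. Proof of Proposition 4.2

Let $\sigma\in(0,1]$ be an absolute constant to be chosen. Put $\delta=\sigma\varepsilon/2$ and $\beta=1-\delta\ge3/4$. The Lévy representation of $S_\beta$ is
$$s^\beta=\int_0^\infty(1-e^{-sr})\,c_\beta r^{-1-\beta}\,dr,\qquad c_\beta=\frac{\beta\delta}{\Gamma(1+\delta)}\le2\beta\delta.$$

Form $\widetilde S$ by replacing the sum of the jumps smaller than $\sigma$ by its mean $a_0>0$. The remaining jumps have total intensity $c_\beta\sigma^{-\beta}/\beta\le\varepsilon$, so $\mathbb P(\widetilde S=a_0)\ge1-\varepsilon$.

The law $P$ of $\widetilde S\xi$ thus has the form $(1-\varepsilon)G+\varepsilon Q$. Here $G$ is the law of $a_0\xi$, which has independent coordinates.

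The Laplace exponent $\psi$ of $\widetilde S$ satisfies
$$0\le\psi(s)-s^\beta=\int_0^\sigma(sr-1+e^{-sr})\,c_\beta r^{-1-\beta}\,dr\le\delta\sigma s^2.$$
The distribution function of $P$ is $\exp\{-\psi(\sum_jy_j^{-1})\}$, so
$$\rho_K(P,G_\beta)\le\delta\sigma\sup_{s>0}s^2e^{-s^\beta}\le5\delta\sigma.$$

Every $\widetilde G$ as in the statement therefore has $\rho_K(\widetilde G,G_\beta)\le15\delta\sigma$. By Theorem 3.1(a),
$$\log\widetilde A(t^{[d]})\le-\delta\log d+15C\delta\sigma\log d.$$
Choosing $\sigma=\min\{1,1/(30C)\}$ gives $\widetilde A(t^{[d]})\le d^{-\sigma\varepsilon/4}$. ∎

## REFERENCES

Alquier, P., Chérief-Abdellatif, B.-E., Derumigny, A. and Fermanian, J.-D. (2023). Estimation of copulas via maximum mean discrepancy. *J. Amer. Statist. Assoc.* **118** 1997–2012.

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* **85** 549–559.

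Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: Uniform linearizations and inference. arXiv:2604.00585.

Capéraà, P., Fougères, A.-L. and Genest, C. (1997). A nonparametric estimation procedure for bivariate extreme value copulas. *Biometrika* **84** 567–577.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* **12** 1194–1204.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

Engelke, S. and Ivanovs, J. (2017). Robust bounds in multivariate extremes. *Ann. Appl. Probab.* **27** 3706–3734.

Escobar-Bach, M., Goegebeur, Y. and Guillou, A. (2018). Local robust estimation of the Pickands dependence function. *Ann. Statist.* **46** 2806–2843.

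Genest, C. and Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas. *Ann. Statist.* **37** 2990–3022.

Goegebeur, Y., Guillou, A. and Qin, J. (2019). Robust estimation of the Pickands dependence function under random right censoring. *Insurance Math. Econom.* **87** 101–114.

Gudendorf, G. and Segers, J. (2012). Nonparametric estimation of multivariate extreme-value copulas. *J. Statist. Plann. Inference* **142** 3073–3085.

Hashorva, E. (2025). Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

Idel, M. (2016). A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge Univ. Press, Cambridge.

Padoan, S. A. and Rizzelli, S. (2022). Consistency of Bayesian inference for multivariate max-stable distributions. *Ann. Statist.* **50** 1490–1518.

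Pickands, J. III (1981). Multivariate extreme value distributions. *Bull. Inst. Internat. Statist.* **49** 859–878.

Tawn, J. A. (1990). Modelling multivariate extreme value distributions. *Biometrika* **77** 245–253.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Ann. Statist.* **50** 2256–2283.
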